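\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\Var{\mathrm{Var}}
\def\FI{\mathcal{I}}
\def\mB{\mathcal{B}}
\def\eff{_{\rm eff}}

\begin{document}

\begin{center}
{\Large\bf A necessary and sufficient condition for efficiency of the untrimmed kernel estimator in regression models with unknown errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimator obtained by inserting a Gaussian kernel density estimate of the residuals into the efficient score equation of a homoscedastic nonlinear regression model. No trimming, sample splitting or discretization is used, and finite Fisher information is the only smoothness assumption on the error density $f$. First, we find the limit distribution for every bandwidth $h\to0$ in a range that extends below $n^{-1/3}$. In this range the estimator is efficient if and only if $(nh^3)^{-1}\int\min\{1,(nhf)^2\}\to0$. Otherwise it remains asymptotically normal, with an explicit larger covariance that a sandwich formula estimates consistently. Next, we show that $n^{-p/(3p+2)}$ is the critical bandwidth for errors with $p$ moments. Without moment assumptions, no deterministic bandwidth in the range is efficient for all $f$, but a simple data-driven bandwidth is.
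\end{abstract}

\section{Introduction}

Least squares generally loses efficiency when the errors of a regression model are not normal. A natural remedy is to estimate the error density $f$ from the residuals by a kernel method and to insert the estimate into the efficient score equation. That equation involves the ratio $f'/f$, which is poorly estimated where the residuals are sparse, and several devices have been introduced to control it.
Stone (1975) constructed an efficient estimator of a center of symmetry from a truncated kernel score.
Bickel (1982) treated linear regression using truncation, sample splitting and a discretized preliminary estimator, and Manski (1984) extended the approach to nonlinear models.
Schick (1987, 1993) avoided sample splitting and obtained efficient estimators under finite Fisher information, using a constant added to the estimated density and a discretized preliminary estimator.
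M\"uller (2009) discussed efficient estimation in the nonlinear model with centered errors.
Yuan and De Gooijer (2007) and Yao and Zhao (2013) proved efficiency of kernel likelihood estimators under additional smoothness conditions.
Mammen and Park (1997) and Linton and Xiao (2001) derived second-order expansions for smooth densities, in which the bandwidth $h$ contributes a variance term of order $(nh^3)^{-1}$.
Feng et al.\ (2024) used cross-fitting to attain the best variance among convex $M$-estimators.
Compton and Schramm (2026) and Wang and Gao (2026) studied optimal rates, rather than limit distributions, for symmetric log-concave errors.

The estimator of Kim (2023) uses none of these devices. It solves the efficient score equation with the plain Gaussian kernel estimate and $h=1.06\wh\sigma n^{-1/5}$. Theorem 2 of that paper asserts efficiency under a unique root assumption and the regularity conditions of Wand and Jones (1995, Section 2.5), which require two derivatives of $f$.

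The goal of this paper is to determine exactly when this estimator is efficient. The existence of efficient estimators under finite Fisher information is classical. To our knowledge, it has not been shown that the unmodified estimator is one of them, and no necessary and sufficient bandwidth condition has been available. We establish both, and we also obtain the limit distribution and valid standard errors when the condition fails. The closest precedent for the last part is the small bandwidth theory of Cattaneo, Crump and Jansson (2014) for density-weighted average derivatives, where there is no random denominator. Here the denominator makes the answer depend on the tails of $f$, as it does for Kullback--Leibler loss in Hall (1987).

Section 2 describes the model and its efficiency bound. Section 3 states the results, Section 4 evaluates them for particular error distributions, and Section 5 concludes. All proofs are in the Supporting Information.

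\section{Semiparametric regression models}

We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=m(X;\beta_0)+\epsilon,\qquad E(\epsilon)=0,\qquad \Var(\epsilon)=v_0,
\end{equation}
and $\epsilon$ is independent of $X$ with density $f$. The parameter $\theta_0=(\beta_0\trans,v_0)\trans$ is an interior point of $\Theta=\mB\times[v_-,v_+]$, where $\mB\subset\mathbb R^k$ is compact and convex and $v_->0$. A dot denotes differentiation with respect to the parameter. Put
\[
\mu=E\dot m(X;\beta_0),\qquad Z=\dot m(X;\beta_0)-\mu,\qquad \Sigma=E(ZZ\trans),\qquad \Sigma_+=\mathrm{diag}(\Sigma,0).
\]

\noindent{\bf Condition 1.} The function $m(x;\cdot)$ is three times continuously differentiable on $\mB$. Its derivatives of orders one to three are bounded by a function $H(x)\ge1$ such that $H(X)$ has moments of all orders. The matrix $\Sigma+\mu\mu\trans$ is nonsingular, and $\Sigma\neq0$.

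\smallskip
\noindent{\bf Condition 2.} The density $f$ is absolutely continuous, $\FI=E\ell(\epsilon)^2<\infty$ for $\ell=-f'/f$, and $E|\epsilon|^p<\infty$.

\smallskip
We take $p\ge4$ except in Section 3.2. The density may have zeros and may be asymmetric or multimodal.

\subsection{The semiparametric efficient score function}

Let $\mu_3=E(\epsilon^3)$, $t(\epsilon)=\epsilon^2-v_0-\mu_3\epsilon/v_0$ and $\kappa=Et(\epsilon)^2$. The efficient score in Theorem 1 of Kim (2023) can be written as
\begin{equation}\label{seff}
S\eff=T\begin{pmatrix}Z\ell(\epsilon)+\mu\epsilon/v_0\\ t(\epsilon)\end{pmatrix},\qquad
T=\begin{pmatrix}\mathrm{Id}_k&-\mu_3\mu/(v_0\kappa)\\0&1/\kappa\end{pmatrix}.
\end{equation}

\subsection{Efficiency bound}

The efficiency bound is $M^{-1}$, where $M=E(S\eff S\eff\trans)$. Since $E(Z)=0$ and $E\{\epsilon t(\epsilon)\}=0$, multiplication gives
\[
M=TJ,\qquad J=\begin{pmatrix}\FI\Sigma+\mu\mu\trans/v_0&0\\-\mu_3\mu\trans/v_0&1\end{pmatrix}.
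\]
Both matrices are nonsingular under Conditions 1 and 2.

\section{Estimation}

\subsection{Kernel methods for errors}

Let $e_i=Y_i-m(X_i;\beta)$, $\dot m_i=\dot m(X_i;\beta)$ and $K(u)=e^{-u^2/2}$. If $\wh f$ is the Gaussian kernel estimate based on all $n$ residuals, then $-\wh f'(e_i)/\wh f(e_i)$ equals
\[
\psi_i=\frac1h\sum_{j=1}^n w_{ij}u_{ij},\qquad u_{ij}=\frac{e_i-e_j}{h},\qquad w_{ij}=\frac{K(u_{ij})}{D_i},\qquad D_i=\sum_{j=1}^nK(u_{ij}).
\]
Kim (2023) does not specify the parameter value at which the residuals in $\wh f$ are computed, and we use the current value $\beta$. With a bar denoting a sample mean, define
\[
G_n(\beta)=\frac1n\sum_{i=1}^n(\dot m_i-\overline{\dot m})\psi_i,\qquad
U_i(\theta)=\begin{pmatrix}(\dot m_i-\overline{\dot m})\psi_i+\overline{\dot m}\,e_i/v\\ e_i^2-v-\overline{e^3}\,e_i/v\end{pmatrix},\qquad
\Psi_n(\theta)=\frac1n\sum_{i=1}^nU_i(\theta).
\]
The plug-in version of (\ref{seff}) is $\wh S_i=\wh TU_i$, where $\wh T$ is the sample version of $T$. The equation $\sum_i\wh S_i=0$ is therefore the same as $\Psi_n(\theta)=0$. Let $G$ and $\Psi$ be the population versions of $G_n$ and $\Psi_n$, in which $\psi_i$ is replaced by $-q_\beta'(e_i)/q_\beta(e_i)$ and $q_\beta$ is the density of $Y-m(X;\beta)$.

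\smallskip
\noindent{\bf Condition 3.} The deterministic sequence $h=h_n$ tends to zero, and $h\ge n^{-a}$ for large $n$ and some $a<(2p+1)/(5p+4)$. The bandwidth used in $\Psi_n$ is a statistic $\wh h$ with $\wh h/h=1+O_p(n^{-b}/\nu_n)$ for some $b>0$, where
\[
\nu_n^2=1+h^{-2}(nh)^{-p/(p+1)}.
\]

The bound on $a$ is $3/8$ for $p=4$ and increases to $2/5$. The choice $\wh h=h$ is allowed. So is $\wh h=1.06\wh\sigma n^{-1/5}$, where $\wh\sigma$ is the standard deviation of the residuals from any root-$n$ consistent fit.

The effect of the bandwidth is measured by
\begin{equation}\label{tau}
\tau_n=\frac1{nh^3}\int Q\{nhf(x)\}\,dx,\qquad Q(\lambda)=\lambda^2\int_0^\infty A(t)e^{-\lambda B(t)}dt,
\end{equation}
where
\[
A(t)=te^{-t}\int u^2K(u)^2e^{-tK(u)}du,\qquad B(t)=\int\{1-e^{-tK(u)}\}du.
\]
The function $A$ is integrable and $B$ is increasing, with $A(t)\sim\sqrt\pi\,t/2$ and $B(t)\sim\sqrt{2\pi}\,t$ as $t\to0$. Hence $Q(\lambda)/\lambda^2$ is continuous and positive on $[0,\infty)$, and
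\begin{equation}\label{Q}
Q(\lambda)\asymp\min(1,\lambda^2),\qquad \lim_{\lambda\to\infty}Q(\lambda)=\frac1{4\sqrt\pi}.
\end{equation}
Roughly, $nh^3\tau_n$ is proportional to the length of the region in which neighboring residuals lie within one bandwidth of each other.

\begin{Th}\label{th1}
Assume Conditions 1--3 with $p\ge4$, and let $V_n=M^{-1}+\tau_nM^{-1}\Sigma_+M^{-1}$.

(a) There is a fixed $r_0>0$ such that, with probability tending to one, $\Psi_n$ has exactly one root $\wh\theta$ in $\{|\theta-\theta_0|\le r_0\}$. If $\theta_0$ is the only root of $\Psi$ in $\Theta$, then with probability tending to one $\wh\theta$ is the only root of $\Psi_n$ in $\Theta$.

(b) Along any subsequence on which $\tau_n\to\tau\in[0,\infty]$,
\begin{align*}
n^{1/2}(\wh\theta-\theta_0)&\to N(0,\ M^{-1}+\tau M^{-1}\Sigma_+M^{-1})&&\text{if }\tau<\infty,\\
(n/\tau_n)^{1/2}(\wh\theta-\theta_0)&\to N(0,\ M^{-1}\Sigma_+M^{-1})&&\text{if }\tau=\infty,
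\end{align*}
in distribution. In particular, $n^{1/2}(\wh\theta-\theta_0)\to N(0,M^{-1})$ if and only if
\begin{equation}\label{iff}
\frac1{nh^3}\int\min[1,\{nhf(x)\}^2]\,dx\to0.
\end{equation}
In that case $n^{1/2}(\wh\theta-\theta_0)=n^{-1/2}\sum_iM^{-1}S_{{\rm eff},i}+o_p(1)$.

(c) With all terms evaluated at $\wh\theta$,
\[
\dot\Psi_n^{-1}\Big(\frac1n\sum_iU_iU_i\trans\Big)(\dot\Psi_n^{-1})\trans=V_n+o_p(1+\tau_n),\qquad
\frac1n\sum_i\wh S_i\wh S_i\trans=M+\tau_n\Sigma_++o_p(1+\tau_n).
\]

(d) For any root-$n$ consistent $\wt\theta$, the Newton step $\wt\theta-\dot\Psi_n(\wt\theta)^{-1}\Psi_n(\wt\theta)$ differs from $\wh\theta$ by $o_p[\{(1+\tau_n)/n\}^{1/2}]$.
\end{Th}

Theorem \ref{th1} is proved in S5 of the Supporting Information.

By (a), a unique root assumption can be avoided by taking the root nearest to any consistent estimator. By (d), one may also work with the least squares residuals alone when least squares is root-$n$ consistent. Part (c) shows that the usual estimate $(n^{-1}\sum_i\wh S_i\wh S_i\trans)^{-1}$ of the covariance moves in the wrong direction when (\ref{iff}) fails: it decreases with $\tau_n$, while the true covariance increases. The sandwich estimate remains correct.

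\begin{corollary}\label{cor}
If $E|\epsilon|^p<\infty$ with $p>0$, then (\ref{iff}) holds whenever $\liminf n^{p/(3p+2)}h>0$. Thus, under Conditions 1 and 2 with $p=4$, the estimator is efficient whenever $h\to0$ and $\liminf n^{2/7}h>0$. This includes the bandwidth $1.06\wh\sigma n^{-1/5}$.
\end{corollary}

The corollary is proved in S5, and Example 3 shows that its exponent cannot be increased.

\subsection{Errors with heavy tails}

When $m$ has an additive intercept, the corresponding coordinate of $\Psi_n=0$ reads $\bar e=0$, and the other coefficients solve $G_n=0$. This equation involves neither the intercept nor the moments of the errors. We therefore absorb the intercept into $\epsilon$, drop the two moment restrictions in (\ref{model}), and assume that $\Sigma$ is nonsingular. The efficiency bound for $\beta_0$ is now $(\FI\Sigma)^{-1}$. Any $p\ge0$ is allowed in Conditions 2 and 3, and $p=0$ means that no moment is assumed.

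\begin{Th}\label{th2}
In this setting, with probability tending to one, $G_n$ has exactly one root $\wh\beta$ in a fixed neighborhood of $\beta_0$, and
\[
\{n/(\FI+\tau_n)\}^{1/2}(\wh\beta-\beta_0)\to N(0,\FI^{-2}\Sigma^{-1})
\]
in distribution. Hence $\wh\beta$ is efficient if and only if (\ref{iff}) holds, and then $n^{1/2}(\wh\beta-\beta_0)=(\FI\Sigma)^{-1}n^{-1/2}\sum_iZ_i\ell(\epsilon_i)+o_p(1)$.
\end{Th}

By Corollary \ref{cor}, a finite mean suffices for $h\asymp n^{-1/5}$. Without any moment the bandwidth must be learned from the data. Compute the root $\wh\beta$ with bandwidth $n^{-1/5}$, and let $N(h)$ be the number of intervals $[lh,(l+1)h)$, $l\in\mathbb Z$, that contain at least one of its residuals. Define
\begin{equation}\label{rule}
\wh h=\min\{h=2^{-j}:\ j\in\mathbb Z,\ h\ge n^{-1/5},\ N(h)\le nh^3\}.
\end{equation}

\begin{Th}\label{th3}
Assume Condition 1 with $\Sigma$ nonsingular.

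(a) For every deterministic bandwidth satisfying Condition 3 with $p=0$, there is a density with finite Fisher information at which $\wh\beta$ is not efficient.

(b) With the bandwidth (\ref{rule}), $\wh\beta$ is efficient at every density with finite Fisher information.
\end{Th}

Theorems \ref{th2} and \ref{th3} are proved in S5 and S6, respectively.

\section{Examples}

The following expressions are obtained from (\ref{tau}) and (\ref{Q}).

\smallskip
\noindent{\bf Example 1} \ Bounded errors. If the set $\{f>0\}$ has finite length $\mathcal L$, dominated convergence gives $\tau_n\sim\mathcal L/(4\sqrt\pi\,nh^3)$. The estimator is efficient if and only if $nh^3\to\infty$. For $n^{-a}\le h=o(n^{-1/3})$ with $a<2/5$, it is asymptotically normal at the slower rate $nh^{3/2}$.

\smallskip
\noindent{\bf Example 2} \ Normal and Gumbel errors. For each fixed $\lambda>0$, the set $\{nhf>\lambda\}$ has length asymptotic to $2\{2v_0\log(nh)\}^{1/2}$ for normal errors, and to $s\log(nh)$ for Gumbel errors with scale $s$. Its complement contributes $O(1)$ to the integral in (\ref{tau}). Therefore
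\[
\tau_n\sim\frac{\{v_0\log(nh)\}^{1/2}}{\sqrt{2\pi}\,nh^3}\qquad\text{and}\qquad\tau_n\sim\frac{s\log(nh)}{4\sqrt\pi\,nh^3},
\]
respectively. Thus $nh^3\to\infty$ is not sufficient for efficiency, even for normal errors.

\smallskip
\noindent{\bf Example 3} \ Student's $t$ errors. With $\alpha$ degrees of freedom, $f(x)\sim c_\alpha|x|^{-\alpha-1}$. A change of variables and dominated convergence give
\[
\tau_n\sim2\Big(\frac{c_\alpha}{n^\alpha h^{3\alpha+2}}\Big)^{1/(\alpha+1)}\int_0^\infty Q(y^{-\alpha-1})\,dy.
\]
Efficiency holds if and only if $n^{\alpha/(3\alpha+2)}h\to\infty$. Taking $\alpha$ slightly larger than $p$ shows that Corollary \ref{cor} is sharp. For Cauchy errors the rate $n^{-1/5}$ is exactly critical: $\wh\beta$ is root-$n$ consistent but not efficient.

\section{Discussion}

We have shown that the kernel plug-in estimator needs no modification, and no smoothness beyond finite Fisher information, to attain the efficiency bound. Its whole first-order loss is described by the single number $\tau_n$. The contribution of each residual to its own density estimate is what replaces trimming, since it guarantees $D_i\ge1$.

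The results have some limits. They do not cover leave-one-out estimates, or the root of the equation in which $\wh f$ is held fixed at a preliminary fit. Condition 1 is stronger than the design conditions needed by the classical modified estimators. We also make no claim for bandwidths below the range in Condition 3, where the number and location of the roots remain to be studied.

\section*{References}
{\small\parindent=0pt\parskip=2pt
Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. {\it Ann. Probab.} 33, 514--560.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. {\it Econometric Theory} 30, 176--200.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

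Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Hall, P. (1987). On Kullback--Leibler loss and density estimation. {\it Ann. Statist.} 15, 1491--1519.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} 37, 1647--1684.

Kim, M. (2023). Appropriate use of parametric and nonparametric methods in estimating regression models with various shapes of errors. arXiv:2301.02329.

Linton, O. and Xiao, Z. (2001). Second-order approximation for adaptive regression estimators. {\it Econometric Theory} 17, 984--1024.

Mammen, E. and Park, B. U. (1997). Optimal smoothing in adaptive location estimation. {\it J. Statist. Plann. Inference} 58, 333--348.

Manski, C. F. (1984). Adaptive estimation of non-linear regression models. {\it Econometric Rev.} 3, 145--194.

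M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. {\it Ann. Statist.} 37, 2245--2277.

Schick, A. (1987). A note on the construction of asymptotically linear estimators. {\it J. Statist. Plann. Inference} 16, 89--105.

Schick, A. (1993). On efficient estimation in regression models. {\it Ann. Statist.} 21, 1486--1521.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3, 267--284.

Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.} 5, 595--620.

Wand, M. P. and Jones, M. C. (1995). {\it Kernel Smoothing}. Chapman and Hall.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yao, W. and Zhao, Z. (2013). Kernel density-based linear regression estimate. {\it Comm. Statist. Theory Methods} 42, 4499--4512.

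Yuan, A. and De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. {\it Scand. J. Statist.} 34, 841--869.
\par}

\section*{Supporting Information}

Sections S1--S3 find the mean and variance of the kernel score and prove concentration. Section S4 turns these bounds into a uniform linearization of $G_n$, using an interpolation inequality in place of discretization. Sections S1--S4 are valid for every $p\ge0$ and do not use $E(\epsilon)=0$.

\subsection*{S1. Notation and deterministic bounds}

We write $C$ for constants, $L$ for quantities of the form $C(\log n)^C$, $\|x\|_n^2=n^{-1}\sum_ix_i^2$ and $\delta=\beta-\beta_0$. The relation $\xi\prec a_n$ means that $(E|\xi|^r)^{1/r}=O(n^\varepsilon a_n)$ for all $r\ge1$ and $\varepsilon>0$, uniformly over $\beta\in\mB$ and over bandwidths in $[h/2,2h]$. It is preserved by products and by maxima over polynomially many terms. In particular, $\max_iH(X_i)\prec1$.

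Put $\sigma_n=\nu_n/\sqrt n$. By Condition 3 there is a $c>0$ with $\sigma_n\le hn^{-3c}$ for large $n$. Set $\rho=n^c\sigma_n$, so that
\begin{equation}\label{scales}
\sigma_n/\rho=n^{-c},\qquad \rho/h\le n^{-2c},\qquad (h\sqrt n)^{-1}\le n^{-3c}.
\end{equation}
For every $R>0$, (\ref{Q}) gives
\begin{equation}\label{taubound}
\tau_n\le C(nh^3)^{-1}\{R+nhP(|\epsilon|>R)\}.
\end{equation}
Taking $R=(nh)^{1/(p+1)}$ shows that $\tau_n=O(\nu_n^2)$.

We use four standard facts.
\begin{itemize}
\item[(F1)] If $S$ is a sum of independent variables in $[0,1]$, then $E(1+S)^r\asymp(1+ES)^r$ for each real $r$, with constants depending only on $r$. This follows from the Chernoff bounds.
\item[(F2)] If $\xi_i\ge0$ are independent and identically distributed with $\xi_i\prec a_n$, then $\sum_i\xi_i\prec nE\xi_1+a_n$, by Rosenthal's inequality.
\item[(F3)] Let $F$ be a function of independent variables, and let $F_j'$ be its value when the $j$th variable is replaced by an independent copy. Put $V=\sum_jE'(F-F_j')^2$, where $E'$ integrates over the copies. Then $E|F-EF|^r\le C_rEV^{r/2}$ for $r\ge2$ (Boucheron et al., 2005, Theorem 2).
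\item[(F4)] If $\Phi$ is an $r$ times continuously differentiable function from an interval of length $l$ into a normed space, then
$\sup\|\Phi'\|\le C_r(l^{-1}\sup\|\Phi\|+l^{r-1}\sup\|\Phi^{(r)}\|)$.
This Landau--Kolmogorov inequality follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $r$.
\end{itemize}

Call the intervals $[lh,(l+1)h)$ cells. For $y\in\mathbb R$, let $k_i(y)=(1+|u|)K(u)/D_i$ with $u=(e_i-y)/h$. Part (a) below is related to the bounds for Gaussian mixtures in Jiang and Zhang (2009), and the first bound in (b) is of the type used by Stone (1977).

\begin{lemma}\label{l1}
The following hold for any real $e_1,\dots,e_n$.

(a) For each fixed $r\ge0$, $\sum_jw_{ij}|u_{ij}|^r\le L$. Any derivative of $\psi_i$ of order $r$, taken along vectors in $[-1,1]^n$, is bounded by $Lh^{-r-1}$. This remains true after applying $h\,\partial/\partial h$ a fixed number of times.

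(b) We have $\sum_ik_i(y)\le C$, $\sum_jk_i(e_j)\le L$ and $k_i(y)\le C/D_i$. The sum $\sum_iD_i^{-1}$ is at most $C$ times the number of occupied cells.

(c) For $j\neq i$, deleting $e_j$ changes $\psi_i$ by at most $Lh^{-1}k_i(e_j)$. Inserting a point $y$ in its place changes $\psi_i$ by at most a further $Lh^{-1}k_i(y)$.
\end{lemma}

\begin{proof}
(a) Since $D_i\ge1$, the terms with $u_{ij}^2>8\log n$ contribute $O(1)$, and the others contribute at most $(8\log n)^{r/2}$. For any derivative $\partial$,
\[
\partial w_{ij}=-w_{ij}\Big(u_{ij}\partial u_{ij}-\sum_lw_{il}u_{il}\partial u_{il}\Big).
\]
Here $|\partial u_{ij}|\le2/h$ along a vector in $[-1,1]^n$, and $h\,\partial u_{ij}/\partial h=-u_{ij}$. By induction, each derivative in question is $h^{-r-1}$ times a polynomial in averages $\sum_jw_{ij}u_{ij}^lc_j$ with bounded $c_j$.

(b) If the cell of $e_i$ contains $n'$ points, then $D_i\ge e^{-1/2}n'$. Thus the sum of $D_i^{-1}$ over one cell is at most $e^{1/2}$. The suprema of $(1+|u|)K(u)$ over the cells have a bounded sum, which gives the first claim. The others follow from (a) and the definition of $k_i$.

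(c) Let $D_i^-$ and $\psi_i^-$ be the values after deletion. Then $D_i^-\ge D_i/2$ and $|\psi_i^-|\le L/h$. Adding a point $y$ changes $\psi_i^-$ by $K(u)\{D_i^-+K(u)\}^{-1}(u/h-\psi_i^-)$. Apply this to $e_j$ and to the new point.
\end{proof}

\subsection*{S2. Mean and variance of the kernel score}

Let $e_1,\dots,e_n$ be independent with a density $q$ of finite Fisher information $\FI(q)$. This applies to $q=q_\beta$, which is a mixture of translates of $f$, so that $\FI(q_\beta)\le\FI$. Such a density is bounded and uniformly continuous, and $\int\{(\sqrt q)'\}^2=\FI(q)/4$. For $q(x)>0$, put
\[
\omega(x)=\sup_{t\neq0}\frac1{|t|}\Big|\Big\{\frac{q(x+t)}{q(x)}\Big\}^{1/2}-1\Big|,\qquad \eta=h\omega(x),\qquad\lambda=nhq(x).
\]
The function $\omega\sqrt q$ is bounded by the Hardy--Littlewood maximal function of $(\sqrt q)'$, so $\int\omega^2q\le C\FI(q)$. By definition,
\begin{equation}\label{ratio}
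(1-\eta|u|)_+^2\le q(x-hu)/q(x)\le(1+\eta|u|)^2.
\end{equation}

Condition on $e_1=x$ and omit the first subscript $1$. The weights $w_j$ depend only on the absolute values $|u_j|$. Given these values, the signs of the $u_j$ are independent with means
\[
s_j=\frac{q(x-h|u_j|)-q(x+h|u_j|)}{q(x-h|u_j|)+q(x+h|u_j|)},\qquad |s_j|\le\min(1,8\eta|u_j|),
\]
where the bound follows from (\ref{ratio}). The conditional mean and variance of $\psi$ are therefore
\begin{equation}\label{signs}
\psi^\circ=\frac1h\sum_jw_j|u_j|s_j\qquad\text{and}\qquad\frac1{h^2}\sum_jw_j^2u_j^2(1-s_j^2).
\end{equation}
Put $W=\sum_jw_ju_j^2$ and $\psi^*=h^{-1}\sum_jw_j|u_js_j|\ge|\psi^\circ|$.

\begin{lemma}\label{l2}
We have $E(e^{W/4}\mid x)\le C(1+\eta)^3$, $\psi^*\le L\min\{\omega(x),h^{-1}\}$ and $E(\psi^{*2}\mid x)\le C\omega(x)^2$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $e^{W/4}\le\wt D/D$, where $\wt D=\sum_je^{-u_j^2/4}$. By (\ref{ratio}),
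\[
E(\wt D\mid x)\le1+C\lambda(1+\eta)^2,\qquad E(D\mid x)\ge1+\lambda/\{C(1+\eta)\}.
\]
The first claim follows from the Cauchy--Schwarz inequality and (F1). Next, $\psi^*\le\min(8\omega W,W^{1/2}/h)$, and $W\le L$ gives the second claim. For the third, use $E(W^2\mid x)\le C$ when $\eta\le1$, and $E(W\mid x)\le C\log(2+\eta)\le C\eta^2$ when $\eta>1$.
\end{proof}

\begin{lemma}\label{l3}
At $\beta=\beta_0$ and bandwidth $h$, we have $E\psi_1\to0$,
\[
E\psi_1^2=\{1+o(1)\}(\FI+\tau_n)\qquad\text{and}\qquad E\{\psi_1-\ell(\epsilon_1)\}^2=\{1+o(1)\}\tau_n+o(1).
\]
\end{lemma}

\begin{proof}
Here $q=f$. By (\ref{signs}) and $E\ell(\epsilon)=0$, it suffices to show that
\begin{equation}\label{three}
E(\psi^\circ-\ell)^2\to0,\qquad \frac1{h^2}E\sum_jw_j^2u_j^2s_j^2\to0,\qquad\frac1{h^2}E\sum_jw_j^2u_j^2=\{1+o(1)\}\tau_n+o(1).
\end{equation}

Fix a point $x$ at which $f$ is positive and differentiable and $\omega$ is finite. Then $\lambda\to\infty$ and $D/\lambda\to\sqrt{2\pi}$ in probability. The variable $D\psi^\circ/\lambda$ is a sum of independent terms. Its variance is $O(\omega^2/\lambda)$, and its mean is
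\[
\frac{n-1}n\int uK(u)\frac{f(x-hu)-f(x)}{hf(x)}du\to\sqrt{2\pi}\,\ell(x)
\]
by (\ref{ratio}) and dominated convergence. Hence $\psi^\circ\to\ell(x)$ in probability. The convergence also holds in mean square, because $|\psi^\circ|\le8\omega W$ and $E(e^{W/4}\mid x)$ is bounded. Moreover, $h^{-2}\sum_jw_j^2u_j^2s_j^2\le C\omega^2W/D$, whose conditional mean tends to zero. This sum is also at most $\psi^{*2}$. By Lemma \ref{l2}, the first two limits in (\ref{three}) follow by dominated convergence in $x$.

For the third, the identity $D^{-2}=\int_0^\infty te^{-tD}dt$ shows that $E(\sum_jw_j^2u_j^2\mid x)$ equals
\begin{equation}\label{laplace}
(n-1)h\int_0^\infty te^{-t}\Big\{\int u^2K^2e^{-tK}f(x-hu)du\Big\}\Big\{1-h\int(1-e^{-tK})f(x-hu)du\Big\}^{n-2}dt.
\end{equation}
Fix $t_0\ge1$ and let $\eta\le1$. For $t\le t_0$, (\ref{ratio}) shows that replacing $f(x-hu)$ by $f(x)$ changes each inner integral by a factor $1+O(\eta)$. The last factor in (\ref{laplace}) is thus $\exp[-\lambda B(t)\{1+O(\eta+h+n^{-1})\}]$, with constants depending on $t_0$ and $\sup f$.

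The range $t>t_0$ contributes at most $C\lambda e^{-\lambda/C}\int_{t_0}^\infty te^{-t}dt$, both to (\ref{laplace}) and to $Q(\lambda)/\lambda$. By (\ref{Q}), $\lambda e^{-\lambda/C}=O\{Q(\lambda)/\lambda\}$ uniformly in $\lambda$. Also $Q\{(1+\varepsilon)\lambda\}/Q(\lambda)\to1$ uniformly in $\lambda$ as $\varepsilon\to0$, because $Q(\lambda)/\lambda^2$ has a positive limit at zero and $Q$ has one at infinity.

It follows that for each $\varepsilon>0$ there is an $\eta_0>0$ such that, for large $n$, the ratio of (\ref{laplace}) to $Q(\lambda)/\lambda$ is within $\varepsilon$ of one whenever $\eta\le\eta_0$. When $\eta>\eta_0$, both quantities are at most $C_{\eta_0}\eta^2$, by Lemma \ref{l2} and (\ref{Q}). After integration against $h^{-2}f$, this region contributes at most $C_{\eta_0}\int_{\omega>\eta_0/h}\omega^2f\to0$. Finally, $h^{-2}\int fQ(\lambda)/\lambda=\tau_n$.
\end{proof}

\subsection*{S3. Concentration}

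\begin{lemma}\label{l4}
Let $e_i=e_i(\beta)$, and let $\chi$ be a function with $\chi(e_1)\prec1$. Then

(a) $n^{-1}\sum_i(\psi_i^2+h^{-2}D_i^{-1})\prec\nu_n^2$;

(b) $n^{-1}\sum_i\chi(e_i)\psi_i-E\{\chi(e_1)\psi_1\}\prec(h\sqrt n)^{-1}[\{E\chi(e_1)^2\}^{1/2}+n^{-1/2}]$;

(c) $\Var(\|\psi\|_n^2)\to0$.
\end{lemma}

\begin{proof}
(a) At most $2R/h+2+\#\{i:|e_i|>R\}$ cells are occupied, and $E|e_1|^p\le C$ uniformly in $\beta$. Taking $R=(nh)^{1/(p+1)}$, Lemma \ref{l1}(b) and (F2) give $n^{-1}\sum_iD_i^{-1}\prec(nh)^{-p/(p+1)}$.

Since $\sum_jw_{ij}^2u_{ij}^2\le L/D_i$, Hoeffding's inequality for the signs gives $hD_i^{1/2}(\psi_i-\psi_i^\circ)\prec1$. By Lemma \ref{l2} and (F2),
\[
\|\psi^\circ\|_n^2\le\frac Ln\sum_i\min\{\omega(e_i)^2,h^{-2}\}\prec1+(nh^2)^{-1}.
\]
These three bounds prove (a).

(b) Let $F=\sum_i\chi_i\psi_i$ with $\chi_i=\chi(e_i)$, and let $e_j'$ be an independent copy of $e_j$. By Lemma \ref{l1},
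\[
|F-F_j'|\le\frac Lh\Big[|\chi_j|+|\chi(e_j')|+\sum_i|\chi_i|\{k_i(e_j)+k_i(e_j')\}\Big].
\]
The Cauchy--Schwarz inequality and Lemma \ref{l1}(b) then give
\[
V\le\frac L{h^2}\Big[nE\chi_1^2+\sum_i\chi_i^2\{1+nE'k_i(e_1')\}\Big].
\]
Since $(1+|u|)K(u)\le LK(u)+1/n$, we have $nE'k_i(e_1')\le L[1+nE'K\{(e_i-e_1')/h\}]/D_i$. This is $\prec1$ by (F1), applied conditionally on $e_i$. Hence $V\prec h^{-2}(nE\chi_1^2+1)$ by (F2), and (F3) proves (b).

(c) Let $F=\sum_i\psi_i^2$, and let $F_{-j}$ be computed without $e_j$. Lemma \ref{l1} gives
\[
|F-F_{-j}|\le\psi_j^2+\frac Lh\sum_ik_i(e_j)(|\psi_i|+h^{-1}D_i^{-1}).
\]
As in (b), $\sum_j(F-F_{-j})^2\le Lh^{-2}\sum_i(\psi_i^2+h^{-2}D_i^{-2})\prec n\nu_n^2/h^2$. By the Efron--Stein inequality, $\Var(F/n)=O(n^\varepsilon\sigma_n^2/h^2)\to0$.
\end{proof}

\subsection*{S4. Uniform linearization}

Put $Z_\beta=\dot m(X;\beta)-E\dot m(X;\beta)$, $\zeta_\beta(y)=E\{Z_\beta\mid e(\beta)=y\}$ and $\pi_{n,\beta}(y)=E(\psi_1\mid e_1=y)$. Define
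\[
G_n^\circ(\beta)=E(Z_{\beta,1}\psi_1)=\int(\zeta_\beta\sqrt{q_\beta})(\pi_{n,\beta}\sqrt{q_\beta}).
\]
Note that $G_n^\circ(\beta_0)=0$.

\begin{lemma}\label{l5}
We have $\int|\zeta_\beta|^2q_\beta\le C|\delta|^2$. Let $\beta_n\to\beta_*$, with any bandwidths in $[h/2,2h]$. Then $G_n^\circ(\beta_n)\to G(\beta_*)$. If $\beta_*=\beta_0$, then $G_n^\circ(\beta_n)=-\FI\Sigma\delta_n+o(|\delta_n|)$.
\end{lemma}

\begin{proof}
We show that the first factor in the integral converges strongly in $L_2$ and that the second converges weakly.

Let $g=\sqrt f$ and $g^*(y)=\sup_{t\ne0}|g(y+t)-g(y)|/|t|$, which belongs to $L_2$ by the maximal inequality. For fixed $y$, put $\gamma=g\{y+m(X;\beta)-m(X;\beta_0)\}$, and let $\|\cdot\|_X$ be the $L_2$ norm with respect to $X$. Then $\sqrt{q_\beta}=\|\gamma\|_X$. Since $EZ_\beta=0$,
\[
\zeta_\beta q_\beta=E(Z_\beta\gamma^2)=E\{Z_\beta(\gamma-\sqrt{q_\beta})(\gamma+\sqrt{q_\beta})\}.
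\]
Using $|\sqrt{q_\beta}-g|\le\|\gamma-g\|_X$, we obtain
\begin{equation}\label{zeta}
|\zeta_\beta|\sqrt{q_\beta}\le C\|H(\gamma-g)\|_X\le C|\delta|g^*(y),
\end{equation}
which proves the first claim.

Write $q_n,\zeta_n$ and $q_*,\zeta_*$ for the functions at $\beta_n$ and $\beta_*$. As $g$ is bounded and continuous, $\zeta_n\sqrt{q_n}\to\zeta_*\sqrt{q_*}$ at every point where $q_*>0$. Where $q_*=0$, the bound $|\zeta_\beta|\sqrt{q_\beta}\le\|Z_\beta\gamma\|_X$ gives the limit zero. By (\ref{zeta}), the convergence holds in $L_2$.

Suppose that $\beta_*=\beta_0$ and, passing to a subsequence, that $\delta_n/|\delta_n|\to z$. For almost every $y$, the ratio $(\gamma-g)/|\delta_n|$ tends to $z\trans\dot m(X;\beta_0)g'(y)$ and is dominated by $CH(X)g^*(y)$. Where $g>0$, it follows that
\[
\frac{\zeta_n\sqrt{q_n}}{|\delta_n|}=\frac{E\{Z_{\beta_n}(\gamma^2-g^2)\}}{|\delta_n|\sqrt{q_n}}\to2g'\Sigma z=-\ell g\,\Sigma z.
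\]
Almost everywhere on $\{g=0\}$ we have $g'=0$, and the middle term of (\ref{zeta}) shows that the limit is zero. Again (\ref{zeta}) gives convergence in $L_2$.

Both strong limits vanish outside $\{q_*>0\}$, and $\pi_{n,\beta_n}\sqrt{q_n}$ is bounded in $L_2$ by Lemma \ref{l2}. It therefore suffices to show that $\pi_{n,\beta_n}\sqrt{q_n}$ converges weakly to $-q_*'/\sqrt{q_*}$ on each compact subset of $\{q_*>0\}$.

On such a set, condition on $e_1=x$ and let $P=\sum_ju_jK(u_j)$, so that $h\psi=P/D$. Since $q_n\to q_*$ uniformly, $ED\asymp nh$, and the variances of $P$ and $D$ are $O(nh)$. We have
\[
\frac PD-\frac{EP}{ED}=\frac{(P-EP)-(P/D)(D-ED)}{ED},\qquad |P/D|\le L.
\]
This shows first that $\Var(P/D)\le L/(nh)$. Taking expectations then gives $|E(P/D)-EP/ED|=|\mathrm{Cov}(P/D,D)|/ED\le L/(nh)$. If $\wt q_n$ is the convolution of $q_n$ with the $N(0,h^2)$ density, we conclude that
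\[
\pi_{n,\beta_n}=-\frac{\wt q_n'}{\wt q_n+O\{(nh)^{-1}\}}+O\Big(\frac L{nh^2}\Big)
\]
uniformly on the set. Now $\wt q_n\to q_*$ uniformly, and $\int(\wt q_n')^2\le\FI\sup f$. Hence $\wt q_n'\to q_*'$ weakly in $L_2$, which completes the proof.
\end{proof}

\begin{lemma}\label{l6}
Parts (a) and (b) hold uniformly over bandwidths in $[h/2,2h]$.

(a) The function $G$ is continuous and $\sup_\mB|G_n-G|=o_p(1)$. For each $\varepsilon>0$ there is an $r_0>0$ such that, with probability tending to one, $|G_n(\beta)+\FI\Sigma\delta|\le\varepsilon(|\delta|+\rho)$ for all $|\delta|\le r_0$.

(b) $\sup_{|\delta|\le\rho}\|\dot G_n(\beta)+\FI\Sigma\|=o_p(1)$.

(c) $G_n(\beta_0;\wh h)-G_n(\beta_0;h)=o_p(n^{-1/2})$. If $\wh\beta-\beta_0=O_p[\{(1+\tau_n)/n\}^{1/2}]$, then for some $c'>0$,
\[
\|\psi(\wh\beta;\wh h)-\psi(\beta_0;h)\|_n=O_p\{n^{-c'}(1+\tau_n)^{1/2}\}.
\]
\end{lemma}

\begin{proof}
(a) Write
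\[
G_n(\beta)=\frac1n\sum_i\{Z_{\beta,i}-\zeta_\beta(e_i)\}\psi_i+\frac1n\sum_i\zeta_\beta(e_i)\psi_i-\bar Z_\beta\bar\psi.
\]
Given all residuals, the first sum has independent centered terms; conditioning of this kind is central in Schick (1987). By the Marcinkiewicz--Zygmund inequality and Lemma \ref{l4}(a), the first term is $\prec\sigma_n$. The last term is also $\prec\sigma_n$. For the middle term we use Lemma \ref{l4}(b) and Lemma \ref{l5}. The result is
\[
G_n(\beta)-G_n^\circ(\beta)\prec\sigma_n+|\delta|/(h\sqrt n).
\]
By Lemma \ref{l1}(a), $G_n$, $G_n^\circ$ and the $\psi_i$ are Lipschitz in $\beta$ and in the bandwidth, with constants $\prec h^{-2}$. A net of mesh $n^{-2}$ therefore gives
\begin{equation}\label{uniform}
\sup\frac{|G_n(\beta)-G_n^\circ(\beta)|}{\sigma_n+|\delta|/(h\sqrt n)}\prec1,\qquad\sup\|\psi\|_n\prec\nu_n,
\end{equation}
where the suprema are over $\mB\times[h/2,2h]$. Convergence along all convergent sequences, as in Lemma \ref{l5}, implies that $G$ is continuous and that $G_n^\circ\to G$ uniformly. The last claim of that lemma implies that $|G_n^\circ+\FI\Sigma\delta|\le\varepsilon|\delta|/2$ for $|\delta|\le r_0$ and large $n$, if $r_0$ is small. Now (a) follows from (\ref{scales}) and (\ref{uniform}).

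(b) Define $\wt G_n$ and $\wt\psi$ like $G_n$ and $\psi$, but with $m(X_i;\cdot)$ replaced by its second-order Taylor polynomial at $\beta_0$. For $|\delta|\le2\rho$, the errors in $m$ and in its first two derivatives are $\prec\rho^3$, $\rho^2$ and $\rho$, respectively. Lemma \ref{l1}(a) and the chain rule give, for the suprema over this ball,
\[
\max_i|\psi_i-\wt\psi_i|\prec\rho^3/h^2,\qquad|G_n-\wt G_n|\prec\rho^2/h,\qquad\|\dot G_n-\dot{\wt G}_n\|\prec\rho/h.
\]
They also show that the derivatives of $\wt G_n$ and $\wt\psi_i$ of any order $r$ are $\prec h^{-r-1}$. By (a), $\sup_{|\delta|\le2\rho}|\wt G_n+\FI\Sigma\delta|=o_p(\rho)$. Apply (F4) to $\wt G_n+\FI\Sigma\delta$ along segments of length $\rho$. The first term of the bound is $o_p(1)$. The second is $\prec(\rho/h)^{r-1}h^{-2}$, which is at most $n^{-1}$ for large $r$. This proves (b).

(c) At $\beta_0$, apply (F4) in the logarithm of the bandwidth, on an interval of length $n^{-b/2}$ centered at $\log h$. The derivatives of every fixed order are $\prec h^{-1}$. By (\ref{uniform}), the first derivatives of $G_n$ and of $\psi$, the latter measured in $\|\cdot\|_n$, are $\prec n^{b/2}\sigma_n$ and $\prec n^{b/2}\nu_n$. Multiplying by $|\log(\wh h/h)|=O_p(n^{-b}/\nu_n)$ proves the first claim and gives $\|\psi(\beta_0;\wh h)-\psi(\beta_0;h)\|_n=O_p(n^{-b/4})$.

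Finally, apply (F4) to $\wt\psi$ as a function of $\beta$. On $|\delta|\le\rho$, its derivative has norm $\prec\nu_n/\rho=n^{1/2-c}$. Since $\tau_n=O(\nu_n^2)$, the point $\wh\beta$ lies in this ball with probability tending to one. The second claim follows, because $\rho^3/h^2\le n^{-6c}$.
\end{proof}

\subsection*{S5. Proofs of Theorem \ref{th1}, Corollary \ref{cor} and Theorem \ref{th2}}

\begin{proof}[Proof of Theorem \ref{th1}]
{\it The equation at $\theta_0$.} Write $\psi_i=\psi_i(\beta_0;h)$. These variables depend only on the errors and are independent of the $Z_i$. Lemmas \ref{l3} and \ref{l4}, with $\chi=1$, give $\|\psi\|_n^2/(\FI+\tau_n)\to1$ and $\bar\psi\to0$ in probability. By Lemma \ref{l6}(c),
\begin{equation}\label{clt}
\sqrt n\,T\Psi_n(\theta_0)=\frac1{\sqrt n}\sum_i\begin{pmatrix}Z_i\psi_i\\0\end{pmatrix}+\frac1{\sqrt n}\sum_iT\begin{pmatrix}\mu\epsilon_i/v_0\\t(\epsilon_i)\end{pmatrix}+o_p(1).
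\end{equation}
We have $\max_i\psi_i^2/\sum_i\psi_i^2=O_p\{L/(nh^2)\}=o_p(1)$. By the Lindeberg theorem, conditionally on the errors, $\{n(\FI+\tau_n)\}^{-1/2}\sum_iZ_i\psi_i$ tends to $N(0,\Sigma)$ in distribution, in probability. The second sum in (\ref{clt}) is a function of the errors and tends to $N(0,M-\FI\Sigma_+)$. The two limits are therefore independent. When $\tau_n\to\tau<\infty$, (\ref{clt}) tends to $N(0,M+\tau\Sigma_+)$. When $\tau_n\to\infty$, it tends to $N(0,\Sigma_+)$ after division by $\sqrt{\tau_n}$. In all cases $\Psi_n(\theta_0)=O_p(\sigma_n)=o_p(\rho)$.

{\it The roots.} The difference $\Psi_n-(G_n\trans,0)\trans$ is a smooth function of $v$ and of sample means. By the uniform law of large numbers, it converges uniformly on $\Theta$ together with its derivative, and the limits are continuous. Its value at $\theta_0$ is $O_p(n^{-1/2})$, and the limit of its derivative there is $\FI\Sigma_+-J$. Lemma \ref{l6} now gives
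\begin{equation}\label{jac}
\sup_{|\theta-\theta_0|\le\rho}\|\dot\Psi_n(\theta)+J\|=o_p(1).
\end{equation}
It also shows that, for each $\varepsilon>0$ and a suitable $r_0$, with probability tending to one,
\[
|\Psi_n(\theta)+J(\theta-\theta_0)|\le\varepsilon(|\theta-\theta_0|+\rho)\qquad\text{for all }|\theta-\theta_0|\le r_0.
\]
With $2\varepsilon\|J^{-1}\|<1$, this excludes roots in $\rho\le|\theta-\theta_0|\le r_0$. By (\ref{jac}) and $\Psi_n(\theta_0)=o_p(\rho)$, the map $\theta\mapsto\theta+J^{-1}\Psi_n(\theta)$ is a contraction of the ball of radius $\rho$ into itself, with probability tending to one. It has exactly one fixed point $\wh\theta$. If $\Psi$ has no other root than $\theta_0$, uniform convergence to the continuous function $\Psi$ excludes roots outside the ball of radius $r_0$. This proves (a).

By (\ref{jac}),
\[
\wh\theta-\theta_0=\{J^{-1}+o_p(1)\}\Psi_n(\theta_0)=\{M^{-1}+o_p(1)\}T\Psi_n(\theta_0),
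\]
which gives the limits in (b). Since $\Sigma\neq0$, the efficient limit holds along the whole sequence if and only if $\tau_n\to0$. By (\ref{Q}), this is (\ref{iff}). In that case Lemma \ref{l3} gives
\[
E\Big|n^{-1/2}\sum_iZ_i\{\psi_i-\ell(\epsilon_i)\}\Big|^2=\mathrm{tr}(\Sigma)E\{\psi_1-\ell(\epsilon_1)\}^2\to0,
\]
and (\ref{clt}) yields the linear expansion. Part (d) also follows from (\ref{jac}), which shows that the difference is $o_p(|\wt\theta-\wh\theta|)$.

{\it The covariance estimates.} Let $U_i^0=(Z_i\trans\psi_i+\mu\trans\epsilon_i/v_0,\ t(\epsilon_i))\trans$. Lemma \ref{l6}(c) and $\max_iH(X_i)\prec1$ give $n^{-1}\sum_i|U_i(\wh\theta)-U_i^0|^2=o_p(1+\tau_n)$. Conditionally on the errors, Chebyshev's inequality and $\max_i\psi_i^2/n\le L/(nh^2)\to0$ give
\[
\frac1n\sum_iZ_iZ_i\trans\psi_i^2=(\FI+\tau_n)\{\Sigma+o_p(1)\},\qquad\frac1n\sum_iZ_i\psi_i\,(\epsilon_i,\ t(\epsilon_i))=o_p(1).
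\]
Hence $Tn^{-1}\sum_iU_i(\wh\theta)U_i(\wh\theta)\trans T\trans=M+\tau_n\Sigma_++o_p(1+\tau_n)$. Since $\dot\Psi_n(\wh\theta)\to-J$ and $\wh T\to T$ in probability, (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $R=\varepsilon(nh)^{1/(p+1)}$ in (\ref{taubound}) and use $R^pP(|\epsilon|>R)\to0$. Letting $\varepsilon\to0$ gives $\tau_n=o\{h^{-2}(nh)^{-p/(p+1)}\}$, and the expression in braces is bounded under the stated assumption. Condition 3 holds for $h\to0$, because $p/(3p+2)<(2p+1)/(5p+4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The first step of the proof of Theorem \ref{th1} gives $\sqrt nG_n(\beta_0)=n^{-1/2}\sum_iZ_i\psi_i+o_p(1)$, together with its normal limit and its linear expansion. No moment of $\epsilon$ beyond that in Condition 2 is used for this term. The second step applies with $G_n$ and $\FI\Sigma$ in place of $\Psi_n$ and $J$, directly from Lemma \ref{l6}. It gives the unique local root and $\wh\beta-\beta_0=\{(\FI\Sigma)^{-1}+o_p(1)\}G_n(\beta_0)$.
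\end{proof}

\subsection*{S6. Proof of Theorem \ref{th3}}

(a) Since $a<1/4$, we have $nh^3\to\infty$. Choose a subsequence $n_j$, with bandwidths $h_j$, such that $\sum_jh_j^2<1$ and $l_j=n_jh_j^3\ge1$. Let $f_1$ be a compactly supported density with finite Fisher information, and put
\[
f(x)=\Big(1-\sum_{j\ge1}h_j^2\Big)f_1(x)+\sum_{j\ge1}\frac{h_j^2}{l_j}f_1\Big(\frac{x-x_j}{l_j}\Big),
\]
where the $x_j$ make the supports disjoint. The Fisher information of $f$ is at most that of $f_1$. On the $j$th support, $n_jh_jf(x)=f_1\{(x-x_j)/l_j\}$. Hence $\tau_{n_j}\ge\int Q(f_1)>0$ for every $j$, and Theorem \ref{th2} shows that $\wh\beta$ is not efficient.

(b) Let $N_0(h)$ be the number of cells occupied by the errors, and let $p_l$ be the cell probabilities. The occupancy indicators are negatively correlated, so $\Var N_0\le EN_0$. Also $EN_0(h)=\sum_l\{1-(1-p_l)^n\}=o(n)$ for fixed $h$. Let $h^*$ be defined by (\ref{rule}) with $EN_0$ in place of $N$. Then $h^*$ is deterministic, $h^*\to0$ and $nh^{*3}\to\infty$.

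By (\ref{Q}) and Jensen's inequality on each cell,
\[
\tau_n\le\frac C{nh^3}\int\frac{nhf}{1+nhf}\le\frac C{nh^2}\sum_l\frac{np_l}{1+np_l}\le\frac{C\,EN_0(h)}{nh^2}.
\]
Dyadic cells are nested, so $N_0(2h)\le N_0(h)\le2N_0(2h)$, and the same holds for $N$. Thus $\tau_n=O(h^*)\to0$ for each of the three deterministic bandwidths $h^*/2$, $h^*$ and $2h^*$. All three satisfy Condition 3 with $p=0$, so Theorem \ref{th2} gives the same efficient linear expansion for each. It remains to show that $\wh h$ is one of them with probability tending to one.

By Theorem \ref{th2} and $\tau_n=O(h^{-2})$, the preliminary root has error $O_p(n^{-3/10})$. Its residuals therefore differ from the errors by $o_p(n^{-1/5})$, uniformly in $i$. With probability tending to one, $N_0(h)/3\le N(h)\le3N_0(h)$ for all $h\ge n^{-1/5}$. The following bounds also hold with probability tending to one, by Chebyshev's inequality. First,
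\[
N(2h^*)\le3N_0(h^*)\le6nh^{*3}<n(2h^*)^3,
\]
so $\wh h\le2h^*$. If $h^*/2<n^{-1/5}$, then $\wh h\ge h^*$ by definition. Otherwise $EN_0(h^*/2)>nh^{*3}/8$, and every dyadic $h\le h^*/4$ satisfies
\[
N(h)\ge N(h^*/2)\ge N_0(h^*/2)/3\ge nh^{*3}/48>nh^3.
\]
Hence $\wh h\ge h^*/2$. \qed

\end{document}
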